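# Tests for the Number of Common Latent Factors Among Short Panels with Unknown Membership

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies common and group-specific latent factors when the cross-section size $n$ is large, the number of periods $T$ is fixed, and the group of each unit is unobserved. Units cannot be classified consistently, their error distributions differ in an unknown way, and the total number of factors may exceed $T$. Suppose that each group has at most $r$ factors. With spherically distributed errors, $T=r+2$ periods suffice, for any number of groups, to estimate all factor spaces at rate $\sqrt n$ and to test for the number of common factors. This bound is exact. With $T=r+1$, which suffices when membership is known, the factor spaces remain identified, but no polynomial rate is attainable locally uniformly. When the errors are only martingale differences, the number of periods required for $G$ groups is of exact order $r+\log G$.

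**Keywords:** Latent groups, common factors, large $n$ and fixed $T$ asymptotics, incidental parameters, harmonic polynomials.

**JEL codes:** C12, C14, C23, C38.

## 1 Introduction

Groups of assets share some sources of risk and not others. In a short panel, the factors of a group span a subspace of $\mathbb R^T$, and the common factors lie in the intersection of these subspaces. Fortin (2023) uses this fact to test for the number of common factors between two short panels. His procedure starts from a given division of the units, such as stocks and bonds. Often the relevant market segments are unknown. The usual remedy is to classify each unit from its own time series, which requires $T\to\infty$. Pooling the units is not an alternative, since it discards the group structure and leaves no rank restriction once there are $T$ factors in total.

This paper determines how many periods are needed to do without the group labels. Each group has at most $r$ factors. The number of groups, their numbers of factors and the distributions of loadings and errors are unknown. The distribution of a unit's errors may depend on its group and its loadings. We obtain two results.

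1. **With spherically distributed errors, the labels are worth exactly one period** (Theorem 1). For almost all factor paths, $T=r+2$ periods give root-$n$ asymptotically normal estimators of all factor spaces, however many groups there are. With $T=r+1$, no polynomial rate is attainable locally uniformly, even for two groups.
2. **With martingale difference errors, order $r+\log G$ periods are necessary and sufficient** (Theorem 2). Here heteroskedasticity and skewness are unrestricted across units and dates. If each group has a factor of its own, $T\ge 7r+6\lceil\log_2G\rceil$ suffices. If $T\le 1+\log_2G$, the data can have exactly the distribution of pure noise.

In both cases we obtain a test for the number of common factors with correct asymptotic size and with power against alternatives at distance $n^{-1/2}$, as when the labels are known. For example, four periods with spherical errors suffice to estimate the factor spaces of any fixed number of two-factor groups.

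The moment conditions come from polynomials whose expectation is unaffected by the errors and which vanish on all factor spaces. Under sphericity these polynomials must be harmonic. The main difficulty is that products of harmonic polynomials are generally not harmonic, so one cannot simply multiply together one restriction per group. We remove the groups one at a time using rotations that fix their factor spaces. Such rotations exist when two dimensions are left over, which explains the threshold $r+2$.

The closest econometric work concerns group factor models. Andreou et al. (2019) treat known groups with large $T$. Fortin, Gagliardini and Scaillet (2022, 2023) treat one short panel, and Fortin (2023) treats two. Chen (2010) and Ando and Bai (2016, 2017) allow unknown groups but let $T$ diverge, as do Bonhomme and Manresa (2015) to obtain consistency for grouped fixed effects. Allman, Matias and Rhodes (2009) identify finite mixtures from order $\log G$ outcomes that are independent given the group. That independence fails here, because each unit has its own loadings.

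A second literature fits unions of subspaces to data. The use of vanishing polynomials is due to Vidal, Ma and Sastry (2005). Soltanolkotabi, Elhamifar and Candès (2014) classify noisy points in high dimension. In fixed dimension, Kukush, Markovsky and Van Huffel (2004), Usevich and Markovsky (2016), Kileel and Pereira (2019) and González-Sanz et al. (2025) correct polynomial moments for noise, and the last paper obtains root-$n$ rates. These corrections assume Gaussian errors with one covariance matrix for all units, known at least up to scale. To our knowledge, neither root-$n$ inference under unknown unit-specific error distributions nor the two thresholds have been obtained before.

Several ideas are borrowed. Seeking moments free of incidental parameters is the principle of functional differencing (Bonhomme, 2012). Liu and Moitra (2021) eliminate Gaussian mixture components with differential operators of geometrically growing order. Splitting the dates into blocks goes back to Anderson and Rubin (1956). The uniqueness argument for Newtonian potentials is classical, and the rate lower bound uses moment matching as in Wu and Yang (2020).

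Section 2 sets up the model. Sections 3 and 4 treat the two classes of errors. Section 5 constructs the estimator and the test, and Section 6 concludes. Proofs follow the references.

## 2 Framework

We observe $Y_1,\dots,Y_n\in\mathbb R^T$, generated by

$$Y_i=\mu_i+\varepsilon_i,\qquad \mu_i=F_{g_i}\beta_i. \tag{1}$$

The $T\times R$ matrix $F$ contains the paths of $R$ factors and is treated as a parameter. Group $g\in\{1,\dots,G\}$ loads on a nonempty set $S_g$ of $r_g$ factors, and $F_g$ contains the corresponding columns of $F$. No $S_g$ is contained in another, but the sets may otherwise overlap freely. The labels $g_i$ are unobserved. Only bounds $r\ge\max_g r_g$ and $\bar G\ge\max(G,2)$ are known, and $T>r$.

Let $U_g:=\operatorname{col}(F_g)$ and $k_0:=\dim\bigcap_gU_g$. We test $H_0(k):k_0=k$ against $H_1(k):k_0<k$. If $k$ factors belong to all groups and every other factor belongs to one group, then $k_0=\max\{k,\,T-\sum_g(T-r_g)\}$ for almost every $F$. The second term is the intersection forced by the shortness of the panel, which is present with or without labels.

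Define the measures $\nu_g:=\Pr(g_i=g,\ \mu_i\in\cdot)$ and $\nu:=\sum_g\nu_g$. A *form* is a homogeneous polynomial. We call it *nonzero on $U$* if it does not vanish identically on $U$.

**Assumption 1** *The triples $(g_i,\beta_i,\varepsilon_i)$ are i.i.d., the loadings are bounded, and $\int p^2d\nu_g>0$ for every $g$ and every form $p$ that is nonzero on $U_g$.*

The last condition holds if each group has positive probability and its loadings have a density. We consider two alternative assumptions on the errors.

**Assumption 2** *Given $(g_i,\beta_i)$, the law of $\varepsilon_i$ is invariant under orthogonal transformations. Moreover $\Pr(\varepsilon_i=0)=0$ and $Ee^{c|\varepsilon_i|}<\infty$ for some $c>0$.*

**Assumption 3** *Given $(g_i,\beta_i,\varepsilon_{i1},\dots,\varepsilon_{i,t-1})$, the error $\varepsilon_{it}$ has mean zero and positive variance. Moreover $E|\varepsilon_i|^{2T}<\infty$.*

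Assumption 2 is stronger than sphericity of the covariance matrix. It covers Gaussian errors with bounded unit-specific variances that depend arbitrarily on the loadings.

Under Assumption 2, let $\mathcal H$ be the space of harmonic polynomials. Under Assumption 3, let it be the space of multi-affine polynomials, which have degree at most one in each coordinate. Let $\mathcal H_j$ contain the forms of degree $j$ in $\mathcal H$.

**Proposition 1** *Let Assumption 1 and either Assumption 2 or 3 hold. For $h\in\mathcal H$ we have $Eh(Y_i)=\int h\,d\nu$. If $h(Y_i)=0$ almost surely, then $h=0$.*

We must show that these moments contain enough information. Sections 3 and 4 each specify a class of *regular* configurations of subspaces, an even degree $D$, and a family $\mathcal D$ of sets of dates.

**Definition 1** *A structure is a list $\theta=(U_g,\nu_g)_{g\le G}$ with $G\le\bar G$. The $U_g$ form a regular configuration and have dimensions between $1$ and $r$. The $\nu_g$ are compactly supported measures on the $U_g$, with total mass at most one, such that $\int p^2d\nu_g>0$ for every form $p$ of degree at most $D/2$ that is nonzero on $U_g$. The moments of $\theta$ are the integrals $\int h\,d\nu$, $h\in\mathcal H$.*

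Let $P_g$ be the orthogonal projector on $U_g$, and let $P_g^\perp:=I-P_g$. The directions in which $U_g$ can move are $\mathcal X_g:=\{X:X=P_g^\perp XP_g\}$. The effect of such a move on the moment of $h$ is

$$J_g(X,h):=\int\nabla h(x)'P_g^\perp Xx\,d\nu_g(x).$$

For $A\in\mathcal D$, let $\mathcal I_{g,A}$ be the space of $h\in\mathcal H_D$ that depend only on the dates in $A$, vanish on $U_g$, and have zero gradient on every $U_l$ with $l\ne g$. By homogeneity, these forms vanish on all the factor spaces. We need a global and a local identification condition.

- **(C1)** Two structures with the same moments have the same subspaces, up to order. They also give the same value to $J_g(X,h)$ for all $g$, $X$, $A\in\mathcal D$ and $h\in\mathcal I_{g,A}$.
- **(C2)** For every structure, every $g$ and every nonzero $X\in\mathcal X_g$, there are $A\in\mathcal D$ and $h\in\mathcal I_{g,A}$ with $J_g(X,h)>0$.

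**Definition 2** *The factor spaces are root-$n$ estimable if an estimator using only the data, $r$ and $\bar G$ has two properties. With probability approaching one, it returns $G$ projectors $\tilde P_g$ of the correct ranks. After relabeling, $\sqrt n(\tilde P_g-P_g)_{g\le G}$ has a centered Gaussian limit whose covariance can be estimated consistently.*

Throughout, $|\cdot|$ is the Euclidean or Frobenius norm, a prime denotes a transpose or adjoint, and $A^+$ is the pseudoinverse. A polynomial *vanishes to order $s$* on $U$ if all its derivatives of order less than $s$ vanish there. The constant $C$ may change from line to line.

## 3 Spherical case

Call a configuration regular if $U_g\not\subset U_l$ and $U_l^\perp\not\subset U_g$ for all $g\ne l$. Let $D:=3^{\bar G}-1$, and let $\mathcal D$ contain only the set of all dates.

**Proposition 2** *The factor spaces are regular for almost every $F$. Condition (C1) holds if $T\ge r+1$, and (C2) holds if $T\ge r+2$.*

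**Theorem 1** *Consider the model defined by Assumptions 1 and 2.*

*(i) If $T\ge r+2$, the factor spaces are root-$n$ estimable whenever they are regular, and hence for almost every $F$. There is no restriction on $G$ or $R$.*

*(ii) Let $T=r+1$ and $G\ge2$. Suppose that $U_1$ and $U_2$ are hyperplanes whose angle $\omega$ satisfies $\inf_{j\ge1}j^2|\sin j\omega|>0$. For every $a>0$ there is a distribution $\mathbb P_0$ of $Y_i$ in the model, with factor spaces $U_g$, that has the following property. For any sequence of subspaces whose projectors satisfy $\max_g|P_{n,g}-P_g|\le n^{-a}$, there are distributions $\mathbb P_n$ in the model with these factor spaces such that*

$$\|\mathbb P_n^{\otimes n}-\mathbb P_0^{\otimes n}\|_{TV}\to0.$$

*All these distributions have uniformly bounded $\mu_i$ and conditionally Gaussian errors with variances in $[3/4,5/4]$.*

The condition on $\omega$ holds for almost every angle by the Borel–Cantelli lemma. It therefore holds for almost every $F$ when $r_1=r_2=r$, because $\cos^2\omega$ is a nonconstant rational function of $F$.

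In part (ii), take subspaces at distance of exact order $n^{-a}$. Then no estimator has error $o_p(n^{-a})$ under both $\mathbb P_0$ and $\mathbb P_n$, and no test separates the two. Yet the factor spaces are identified, by Proposition 2. If the labels were observed, principal components within each group would estimate them at rate $\sqrt n$ (Fortin, 2023, Section 4.2). Chamberlain (2010) finds a related gap between identification and root-$n$ estimation in binary panels.

## 4 Martingale difference case

Let $d:=\lceil\log_2\bar G\rceil$ and $b:=2(r+d-1)$. A configuration is now called regular if it has two properties.

- **(R1)** Any $\dim U_g$ of the $T$ coordinates are linearly independent as functions on $U_g$.
- **(R2)** For every $g$ and every set $A$ of $b$ dates, some multi-affine form of degree $d$ in those dates is nonzero on $U_g$ and vanishes on all the other subspaces. We call it a *selector* of $U_g$ on $A$.

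Let $D:=4d+2$, and let $\mathcal D$ contain all sets of $T-r$ dates.

**Proposition 3** *Let $T\ge7r+6d$. Then (C1) and (C2) hold. If every group has a factor that belongs to no other group, the factor spaces are regular for almost every $F$.*

**Theorem 2** *Consider the model defined by Assumptions 1 and 3.*

*(i) If $T\ge7r+6\lceil\log_2\bar G\rceil$ and every group has a factor of its own, the factor spaces are root-$n$ estimable for almost every $F$.*

*(ii) Let $r<T\le1+\log_2G$ and $0\le k<r$. Suppose that there are $k$ common factors and $r-k$ specific factors per group. For all $F$ in a nonempty open set, $k_0=k$ and some distribution in the model makes $Y_i$ uniform on $\{-1,1\}^T$.*

Part (ii) produces the same observable distribution for every $k$, so neither the factor spaces nor, when $r\ge2$, the value of $k_0$ is identified. If $T\le r$, a group with $r$ generic factors spans all of $\mathbb R^T$. The required number of periods is therefore of exact order $r+\log G$. With known labels, $2r+1$ periods identify generic factor spaces for any $G$, because the error covariance of each group is diagonal (Anderson and Rubin, 1956).

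## 5 Estimation and tests

Give $\mathcal H_j$ the inner product of symmetric tensors. Define $H_j(y)\in\mathcal H_j$ by $\langle h,H_j(y)\rangle=h(y)$, so that $|H_j(y)|\le|y|^j$. Set

$$\hat m_j:=\frac1n\sum_iH_j(Y_i),\qquad m_j(\theta):=\int H_j\,d\nu,\qquad \|m\|:=\sum_{j\ge0}\frac{|m_j|}{(j!)^2}.$$

We say that structures converge if their projectors converge and their measures converge weakly. The set of structures is a countable union of compact sets $\Theta_1,\Theta_2,\dots$, on each of which $m$ is continuous. To obtain one such set, fix $G$, the dimensions and an integer $L$, and impose three restrictions:

- the measures are supported in the ball of radius $L$;
- $\int p^2d\nu_g\ge L^{-1}\max\{p(x)^2:x\in U_g,|x|=1\}$ for all forms $p$ of degree $D/2$;
- the configuration lies in a compact subset of the regular set.

The regular set is semialgebraic, so countably many compact subsets cover it.

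*First step.* Take the first $s$ for which $\min_{\Theta_s}\|\hat m-m(\theta)\|\le n^{-1/4}$, and let $\hat\theta$ be a minimizer over that set. This step also selects the number of groups and their dimensions.

*Second step.* Write $J_g(X,h)=\langle h,J_gX\rangle$ for $h\in\mathcal H_D$, and let $\hat J_g$ be this linear map at $\hat\theta$. Let $W_g$ be the sum over $A\in\mathcal D$ of the projectors on $\mathcal I_{g,A}$. Among the forms in $\mathcal H_D$ that use only the dates in $A$, the space $\mathcal I_{g,A}$ is the kernel of the quadratic form

$$h\mapsto\int_{|x|=1}\Big(h(P_gx)^2+\sum_{l\ne g}|\nabla h(P_lx)|^2\Big)dx. \tag{2}$$

Obtain $\hat W_g$ by evaluating (2) at $\hat\theta$ and replacing each kernel by the span of the eigenvectors with eigenvalues below $n^{-1/4}$. Define

$$\hat B_g:=(\hat J_g'\hat W_g\hat J_g)^+\hat J_g'\hat W_g,\qquad \tilde X_g:=\hat B_g\big(\hat m_D-m_D(\hat\theta)\big).$$

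The estimator $\tilde P_g$ is the projector on $(I+\tilde X_g)\hat U_g$. Let $B_g$ be the population version of $\hat B_g$.

**Proposition 4** *Let Assumption 1 and either Assumption 2 or 3 hold. Suppose that the factor spaces are regular and that (C1) and (C2) hold. Then the number of groups and their dimensions are selected consistently. After relabeling,*

$$\sqrt n(\tilde P_g-P_g)=Z_{n,g}+Z_{n,g}'+o_p(1),\qquad Z_{n,g}:=\frac1{\sqrt n}\sum_iB_gH_D(Y_i).$$

*The $Z_{n,g}$ converge jointly to a centered Gaussian vector $(Z_g)$ that is nondegenerate on $\prod_g\mathcal X_g$. The sample covariance of $(\hat B_gH_D(Y_i))_g$ estimates its covariance consistently. If $\mu_i$ is replaced by $\mu_i+n^{-1/2}X_{g_i}\mu_i$ with $X_g\in\mathcal X_g$, the limit becomes $(Z_g+X_g)$.*

Propositions 2–4 prove part (i) of both theorems. We now turn to the test.

**Definition 3** *The statistic $\xi(k)$ is $n$ times the sum of the $k$ smallest eigenvalues of $\sum_g(I-\tilde P_g)$.*

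For two groups these eigenvalues are one minus the cosines of the smallest principal angles. Thus $\xi(k)$ extends the canonical correlation statistic of Fortin (2023).

Let $K$, $Z$ and $X$ stack the matrices $P_g^\perp$, $Z_g$ and $X_g$ vertically. Let $M:=I-KK^+$, and let the columns of $V$ be an orthonormal basis of $\bigcap_gU_g$. Put

$$q(k):=k\Big(\sum_g(T-r_g)-T+k\Big).$$

If $k\ge1$ and $q(k)\le0$, then $k_0\ge k$ automatically and there is nothing to test.

**Proposition 5** *Let the conditions of Proposition 4 hold, with $1\le k\le\min_gr_g$ and $q(k)>0$. Under $H_0(k)$,*

$$\xi(k)\Rightarrow|MZV|^2\overset{d}{=}\sum_{j=1}^{q(k)}\lambda_j\chi_j^2,$$

*where all $\lambda_j$ are positive and the $\chi^2_j$ are independent with one degree of freedom. Under the local perturbations of Proposition 4, the limit is $|M(Z+X)V|^2$. Under $H_1(k)$, $\xi(k)/n$ converges in probability to a positive constant.*

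The $\lambda_j$ are the nonzero eigenvalues of the covariance of $\operatorname{vec}(MZV)$. Let $\tilde K$ stack the matrices $I-\tilde P_g$. Estimate $V$ by its last $k$ right singular vectors, and $I-M$ by the projector on its first $T-k$ left singular vectors. The resulting critical values are consistent under $H_0(k)$ and bounded in probability under $H_1(k)$. Hence the test has correct asymptotic size and is consistent. Its local power tends to one as $|MXV|$ grows.

## 6 Concluding remarks

Inference on common factors in a short panel does not require knowing, or learning, which units belong together. The number of periods is governed by the number of factors per group rather than by their total. Unknown membership costs one period under spherical errors, and a number of periods logarithmic in the number of groups under martingale difference errors.

These results establish what can be learned, and they have limits. The first step is a nonconvex problem, and the degree $3^{\bar G}-1$ is sufficient but not claimed to be minimal. We make no claim about computing time or finite-sample accuracy. The limit theory holds at fixed structures and their local perturbations, with independent units and bounded loadings. The constants in Theorem 2 are not sharp.

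## Proof of Proposition 1

Under Assumption 2, given $(\mu_i,|\varepsilon_i|)$, the vector $Y_i$ is uniform on a sphere centered at $\mu_i$. The first claim is then the mean value property. If $h(Y_i)=0$ almost surely, $h$ vanishes on a sphere of positive radius, and the maximum principle gives $h=0$.

Under Assumption 3, $h$ is affine in each coordinate. Successive conditional expectations therefore replace $Y_{iT},Y_{i,T-1},\dots$ by $\mu_{iT},\mu_{i,T-1},\dots$. For the second claim, write a nonconstant $h$ as $h_0+y_th_1$, where $h_0$ and $h_1\ne0$ involve only dates before $t$. If $h(Y_i)=0$ almost surely, its conditional variance at date $t$ is zero, so $h_1(Y_i)=0$ almost surely. Repeating this step ends with a nonzero constant that vanishes, a contradiction. ∎

## Proof of Proposition 2

*Step 1: regularity.* For almost every $F$, each $F_g$ has full column rank and the path of a factor in $S_g\setminus S_l$ lies outside $U_l$. The inclusion $U_l^\perp\subset U_g$ means $P_g^\perp P_l^\perp=0$. This product is a rational function of $F$. It is nonzero when the first row of $F$ is zero and the $F_g$ have full rank. Hence it is nonzero almost everywhere.

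*Step 2: condition (C1).* Let $\theta$ and $\theta^*$ have the same moments, and put $\sigma:=\nu-\nu^*$. This measure is supported on a Lebesgue null set $S$, the intersection of a closed ball of radius $L$ with a finite union of proper subspaces. Consider

$$N(x):=\int|x-y|^{2-T}d\sigma(y),$$

with the logarithmic kernel if $T=2$.

A harmonic function on a ball is the locally uniform sum of a series of harmonic polynomials (Axler, Bourdon and Ramey, 2001, Chapter 5). Applying this to the kernel gives $N(x)=0$ for $|x|>L$. The function $N$ is real analytic off $S$, and the outward ray from any point off $S$ avoids $S$. Hence $N=0$ off $S$, and so almost everywhere. Since $N$ is locally integrable and its distributional Laplacian is a nonzero multiple of $\sigma$, we get $\nu=\nu^*$.

Suppose that $U_g$ lies in no $U_l^*$. For each $l$, choose a linear form that vanishes on $U_l^*$ and is nonzero on $U_g$. Their product has degree at most $\bar G\le D/2$, is nonzero on $U_g$, and vanishes $\nu$-almost everywhere. This contradicts Definition 1.

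Thus $U_g\subset U_l^*$ for some $l$, and by symmetry $U_l^*\subset U_j$ for some $j$. Regularity forces $j=g$, so the two structures have the same subspaces. For $h\in\mathcal I_{g,A}$, the gradient vanishes on the other subspaces. We may therefore replace $\nu_g$ by $\nu$ in $J_g(X,h)$, which completes (C1).

*Step 3: an operator that removes the other groups.* Let $T\ge r+2$. Relabel so that $g=G$, and fix $l<G$. Take $x\in U_g\setminus U_l$ and put $e_1:=P_l^\perp x/|P_l^\perp x|$. For a unit vector $e_2\in U_l^\perp$ orthogonal to $e_1$, let $\Omega_l:=e_1e_2'-e_2e_1'$.

The vectors $\Omega_lx$ and $\Omega_l^2x$ are nonzero multiples of $e_2$ and $e_1$. If every choice of $e_2$ gave $\Omega_lU_g\subset U_g$, we would have $U_l^\perp\subset U_g$. By regularity we can therefore choose $e_2$ so that

$$P_g^\perp\Omega_lP_g\ne0. \tag{3}$$

Define $\mathcal R_lf(x):=\nabla f(x)'\Omega_lx$. This operator generates rotations, so it preserves degree and harmonicity. Let $\zeta:=(e_1+\mathrm ie_2)'x$, which vanishes on $U_l$. Every polynomial is a sum of terms $\zeta^s\bar\zeta^t$ times polynomials in the coordinates orthogonal to $e_1$ and $e_2$. Such a term is an eigenvector of $\mathcal R_l$ with eigenvalue $-\mathrm i(s-t)$. Consequently

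$$Q_j(\mathcal R_l):=\mathcal R_l\prod_{s=1}^j(\mathcal R_l^2+s^2)$$

removes all terms with $|s-t|\le j$. The remaining terms have $s+t\ge j+1$. Hence $Q_j(\mathcal R_l)f$ vanishes to order $j+1$ on $U_l$, for every polynomial $f$.

Put $j_l:=(3^l-1)/2$ and

$$\mathcal L:=Q_{j_1}(\mathcal R_1)\cdots Q_{j_{G-1}}(\mathcal R_{G-1}).$$

The $l$th factor has order $3^l$. The factors to its left have total order $j_l-1$, and each differentiation lowers the order of vanishing by at most one. Thus $\mathcal Lf$ vanishes to order two on every $U_l$ with $l<G$. The order of $\mathcal L$ is $m-1$, where $m:=(3^G-1)/2$.

*Step 4: condition (C2).* Let $X\in\mathcal X_g$ be nonzero. By (3), there is a unit vector $a_1\in U_g^\perp$ such that $a_1'Xx$ and all the $a_1'\Omega_lx$ are nonzero on $U_g$. Choose a unit vector $a_2\in U_g^\perp$ orthogonal to $a_1$, and put $a:=a_1+\mathrm ia_2$. Since $a'a=0$, the form $(a'x)^m$ is harmonic.

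Write $x=u+v$ with $u\in U_g$ and $v\in U_g^\perp$, and let $c:=\dim U_g^\perp$. For a complex form $p$ on $U_g$, define the finite sum

$$f(x):=\sum_{j\ge0}\frac{(-1)^j|v|^{2j}(a'v)^m\,\Delta_u^jp(u)}{\prod_{s=1}^j2s(2s+2m+c-2)}.$$

We have $\Delta_v[|v|^{2j}(a'v)^m]=2j(2j+2m+c-2)|v|^{2j-2}(a'v)^m$. The Laplacian of $f$ therefore telescopes to zero. Also $f-(a'x)^mp(u)$ vanishes to order $m+2$ on $U_g$.

For any polynomial $\phi$,

$$\mathcal R_l[(a'x)^s\phi]=s(a'x)^{s-1}(a'\Omega_lx)\phi+(a'x)^s\mathcal R_l\phi.$$

A term of $\mathcal Lf$ thus vanishes to order two on $U_g$ unless all $m-1$ derivatives fall on the factor $(a'x)^m$ of the leading term. Up to terms that vanish to order two on $U_g$,

$$\mathcal Lf=m!\,(a'x)\,w(x)\,p(u),\qquad w(x):=\prod_{l<G}(a'\Omega_lx)^{3^l}.$$

The form $\psi(u):=(a'Xu)w(u)$ has degree $m$ and is nonzero on $U_g$. Take $p(u):=|u|^{D-2m}\,\overline{\psi(u)}$ and $h:=\operatorname{Re}\mathcal Lf$. Then $h\in\mathcal I_{g,A}$, and

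$$J_g(X,h)=m!\int|u|^{D-2m}|\psi(u)|^2\,d\nu_g(u)>0.\qquad∎$$

## Proof of Theorem 1 (ii)

Constants depend only on the given configuration. Fix an integer $N\ge1$. Let the subspaces $U_g^*$ have projectors within $\delta\le C_1^{-N}$ of the $P_g$, where $C_1>1$ is a sufficiently large constant. Choose orthonormal bases of $U_g$ and $U_g^*$ within $C\delta$ of each other.

Let $\pi_g$ be the uniform measure of mass $1/G$ on the pairs $(x,s)$ such that $x\in U_g$ has all coordinates in $[-1,1]$ in this basis and $s\in[-1,1]$. Define $\pi_g^*$ likewise, and put $\pi:=\sum_g\pi_g$ and $\pi^*:=\sum_g\pi_g^*$. For a signed measure $\tau$, write

$$\Phi_\tau(z):=\int\exp(z'x+s|z|^2/2)\,d\tau(x,s).$$

We will alter $\pi^*$ so that its transform matches $\Phi_\pi$ through degree $N$. First note that

$$\Phi_\pi-\Phi_{\pi^*}=\sum_{e,j\ge0}\frac{|z|^{2j}f_{e,j}(z)}{e!\,j!\,2^j},\qquad f_{e,j}(z):=\int(z'x)^es^j\,d(\pi-\pi^*). \tag{4}$$

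The coefficients of $f_{e,j}$ are at most $C^e\delta$ in absolute value, and $f_{0,j}=0$.

*Step 1: splitting a form between two hyperplanes.* Use polar coordinates $(\rho,\varphi)$ in the plane spanned by the normals of $U_1^*$ and $U_2^*$, with these hyperplanes at $\varphi=0$ and $\varphi=\omega^*$. Since $|\omega^*-\omega|\le C\delta$, we have $|\sin l\omega^*|\ge1/(CN^2)$ for $1\le l\le N$.

Any form is a combination of $\rho^l\cos l\varphi$ and $\rho^l\sin l\varphi$, with coefficients that are polynomials in $\rho^2$ and the remaining coordinates. The identity

$$\sin l\varphi=\frac{\cos l(\varphi-\omega^*)-\cos l\omega^*\cos l\varphi}{\sin l\omega^*}$$

splits a form of degree at most $N$ into two forms, which are even under reflection in $U_1^*$ and $U_2^*$ respectively.

A form that is even under reflection in $U_g^*$ is a polynomial in $|z|^2$ and $u_g$, the coordinates of the projection of $z$ on $U_g^*$. Each of these changes of variables multiplies the size of the coefficients by at most $C^N$. Thus, for $e+2j\le N$,

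$$f_{e,j}(z)=\sum_{g=1}^2\ \sum_{|\alpha|+2l=e}c^{\,j}_{g,\alpha,l}\,u_g^\alpha|z|^{2l},\qquad|c^{\,j}_{g,\alpha,l}|\le C^N\delta,$$

where $|\alpha|$ denotes the total degree of the multi-index $\alpha$.

*Step 2: matching moments.* For a measure $\tau_g$ on $U_g^*\times\mathbb R$, with $x$ written in the chosen basis,

$$\Phi_{\tau_g}(z)=\sum_{\alpha,t}\frac{u_g^\alpha|z|^{2t}}{\alpha!\,t!\,2^t}\int x^\alpha s^td\tau_g.$$

Hence $\Phi_{\tau_1+\tau_2}$ agrees with (4) through degree $N$ if, for $|\alpha|+2t\le N$,

$$\int x^\alpha s^td\tau_g=\sum_{l=0}^tc^{\,t-l}_{g,\alpha,l}\,2^l\binom tl\frac{\alpha!\,l!}{(|\alpha|+2l)!}. \tag{5}$$

The last fraction is at most one, so the right side is at most $C^N\delta$ in absolute value.

The products of normalized Legendre polynomials with indices $|\alpha|+2t\le N$ span the same space as these monomials. They are orthonormal for $G\pi_g^*$, and their coefficients and suprema are at most $C^N$. Expanding in this basis solves (5) with $\tau_g=b_g\pi_g^*$, where $\sup|b_g|\le C^N\delta\le1/2$.

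The $\tau_g$ have mass zero, so $\pi^\dagger:=\pi^*+\tau_1+\tau_2$ is a probability measure. Each of its groups has a density bounded above and below on its cube. The Taylor series $\Phi_{\pi^\dagger}-\Phi_\pi=\sum_\alpha\gamma_\alpha z^\alpha$ has no terms of degree at most $N$.

*Step 3: distance between the models.* For $0<\eta\le1/2$, draw $(x,s)$ from $\pi$ or $\pi^\dagger$, and then draw $Y\sim N(\eta x,(1+\eta^2s)I)$. Both models satisfy Assumptions 1 and 2. Let their densities be $p$ and $p^\dagger$, and let $\phi$ be the standard normal density.

The function $\exp(z'y-|z|^2/2)$ generates the Hermite polynomials, and its expectation at $y=Y$ is $\Phi(\eta z)$. Parseval's identity gives

$$\int\frac{(p^\dagger-p)^2}{\phi}=\sum_{|\alpha|>N}\alpha!\,\gamma_\alpha^2\,\eta^{2|\alpha|}.$$

At $\eta=1/2$ the left side is at most $C$, since the component means are bounded and their variances lie in $[3/4,5/4]$. For smaller $\eta$ it is therefore at most $C(2\eta)^{2N+2}$. By Cauchy–Schwarz, the total variation distance between samples of size $n$ is at most $Cn(2\eta)^{N+1}$.

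Take $\delta=n^{-a}$, $N=\lfloor a\log n/\log C_1\rfloor$ and $2\eta=C_1^{-2/a}$. The bound is then at most $C/n$. The density $p$ defines $\mathbb P_0$, and it depends neither on $n$ nor on the perturbation. ∎

## Proof of Proposition 3

*Step 1: regularity.* Property (R1) holds for almost every $F$. For (R2), fix $g$ and $A$. The multi-affine forms of degree $d$ in $A$ have dimension $\binom bd$. Vanishing on one subspace imposes at most $\binom{r+d-1}d$ linear conditions, and

$$\binom bd\Big/\binom{r+d-1}d=\prod_{j=0}^{d-1}\frac{b-j}{r+d-1-j}\ge2^d>G-1.$$

So some nonzero form vanishes on all $U_l$ with $l\ne g$. It can be chosen without reference to the path of the factor that belongs only to group $g$, and it is nonzero at almost every such path. Fubini's theorem gives (R2).

*Step 2: two facts from linear algebra.* Let $U$ have dimension $s\le r$ and satisfy (R1).

(a) On any set of $s+e-1$ dates, the products of $e$ distinct coordinates span the forms of degree $e$ on $U$. Indeed, for each subset $I$ of $s-1$ of these dates, there is a vector $x_I\in U$ whose zero coordinates are exactly those in $I$. The product over the other $e$ dates is nonzero at $x_I$ and zero at every other such vector. The products are therefore independent, and their number $\binom{s+e-1}e$ equals the dimension.

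(b) The linear relations that hold on $U$ among any set of coordinates are spanned by relations involving at most $r+1$ of them. To see this, express each coordinate through a maximal independent subset.

*Step 3: the subspaces are identified.* Let $\theta$ and $\theta^*$ have the same moments. Consider a multi-affine form $f$ of degree at most $2d+1$ that uses at most $2b+r+1$ dates. Call $f$ *visible* if $\int fp\,d\nu\ne0$ for some multi-affine $p$ in the other dates. Since $fp$ is multi-affine, visibility is the same in both structures.

A visible form is nonzero on at least one subspace of each structure. Conversely, suppose that $f$ is nonzero on exactly one subspace $U_g$ of a structure. At least $T-2b-r-1\ge2d+r$ dates are unused. By (a) we can choose $p=f$ on $U_g$. Then $\int fp\,d\nu=\int f^2d\nu_g>0$, so $f$ is visible.

Fix a subspace $U$ of $\theta$ and disjoint sets $A,B$ of $b$ dates. A selector $h$ of $U$ on $A$ is visible, so it is nonzero on some subspace $U^*$ of $\theta^*$. Let $h^*$ be a selector of $U^*$ on $B$. Within $\theta^*$, the product $hh^*$ is nonzero only on $U^*$, so it is visible. Within $\theta$ it must then be nonzero on $U$, and only on $U$.

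Let $\ell$ be a linear form in at most $r+1$ dates outside $A\cup B$. Visibility of $hh^*\ell$ is equivalent to $\ell$ being nonzero on $U$. It is also equivalent to $\ell$ being nonzero on $U^*$. By (b), $U$ and $U^*$ have the same projection on the dates outside $A\cup B$.

Fix one such date $t_0$, and let $E$ contain the others. The set $E$ has at least $b$ elements. For $t\in A\cup B$, repeat the argument with $t$ replaced by $t_0$ in its block. This gives a subspace of $\theta^*$ with the same projection as $U$ on $E\cup\{t\}$. It has the same projection as $U^*$ on $E$, so it equals $U^*$ by (R2).

Thus $U$ and $U^*$ have the same projection on $E\cup\{t\}$ for every date $t$. By (R1), the coordinates in $E$ determine a vector in either space, so $U=U^*$. By symmetry, the two structures have the same subspaces.

*Step 4: the rest of (C1).* Let $h\in\mathcal I_{g,A}$ with $A\in\mathcal D$. By (R1), on $U_g$ the vector $P_g^\perp Xx$ equals a linear function $\Lambda x$ of the $r$ coordinates outside $A$. The polynomial $\nabla h(x)'\Lambda x$ is multi-affine and vanishes on the other subspaces. Its integral against $\nu$ is $J_g(X,h)$, which is therefore a moment.

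*Step 5: condition (C2).* Let $X\in\mathcal X_g$ be nonzero. By (b), some linear form $\ell$ in at most $r+1$ dates vanishes on $U_g$ while $\ell(Xx)$ is nonzero on $U_g$. Take selectors $h_1,h_2$ of $U_g$ on two further disjoint blocks. By (a), some multi-affine form $p$ of degree $2d+1$ in $2d+r$ further dates equals $h_1(x)h_2(x)\ell(Xx)$ on $U_g$.

The form $h:=h_1h_2\ell p$ is multi-affine of degree $D$. It uses at most $2b+2d+2r+1=6r+6d-3\le T-r$ dates. It vanishes on $U_g$, and it vanishes to order two on the other subspaces. Hence $h\in\mathcal I_{g,A}$ for some $A\in\mathcal D$, and $J_g(X,h)=\int p^2d\nu_g>0$. ∎

## Proof of Theorem 2 (ii)

Let $\kappa(x)\in\mathbb R^{2^T}$ list the products $\prod_{t\in A}x_t$ over all sets of dates $A$, including the empty set. The matrix with columns $\kappa(v)$, $v\in\{-\frac12,\frac12\}^T$, is a Kronecker power of an invertible $2\times2$ matrix. Its columns average to $\kappa(0)$.

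Since $G\ge2^{T-1}$, we can assign a different group to each pair $\pm v$. Restrict one specific factor of that group to a small neighborhood of $v$. This is an open condition on $F$. Since $G\ge T$, we have $k_0=k$ on an open dense subset.

The assigned factor space contains points close to both $v$ and $-v$. For each $v$, let $\nu_v$ be a probability measure with a density on that space, concentrated near $v$. Let $\nu_\circ$ be a probability measure on $(-1,1)^T$ that gives every group positive mass and a density on its factor space. If the neighborhoods and $w_\circ>0$ are small enough, the linear system

$$\sum_vw_v\int\kappa\,d\nu_v=\kappa(0)-w_\circ\int\kappa\,d\nu_\circ$$

has a positive solution, by continuity. Then $\nu:=\sum_vw_v\nu_v+w_\circ\nu_\circ$ is a probability measure that satisfies Assumption 1, and $\int\kappa\,d\nu=\kappa(0)$.

Given $(g_i,\mu_i)$, draw the $Y_{it}\in\{-1,1\}$ independently with means $\mu_{it}$. Assumption 3 holds. Every nonempty product of distinct coordinates of $Y_i$ has mean zero, so $Y_i$ is uniform on $\{-1,1\}^T$. ∎

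## Proof of Proposition 4

*Step 1: consistency.* Let $\theta_0$ be the true structure. By Proposition 1,

$$E\|\hat m-m(\theta_0)\|\le n^{-1/2}\sum_j\frac{(E|H_j(Y_i)|^2)^{1/2}}{(j!)^2}=O(n^{-1/2}).$$

The sum stops at $j=T$ under Assumption 3. Under Assumption 2, its numerators are at most $C^{j+1}j!$.

Let $\Theta_{s_0}$ be the first set that contains a structure with the true moments. By compactness, $\|m(\theta)-m(\theta_0)\|$ is bounded away from zero on the earlier sets. So $\Theta_{s_0}$ is selected with probability approaching one, and on that event

$$\|m(\hat\theta)-m(\theta_0)\|\le2\|\hat m-m(\theta_0)\|=O_p(n^{-1/2}).$$

By compactness again, $\hat\theta$ approaches the set of structures in $\Theta_{s_0}$ with the true moments. Condition (C1) then gives the correct number of groups and the correct dimensions. After relabeling, it also gives $\delta:=\max_g|\hat P_g-P_g|=o_p(1)$ and $W_g\hat J_g=W_gJ_g+o_p(1)$.

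*Step 2: rate.* Put $\hat X_g:=\hat P_g^\perp P_g\hat P_g$. Because both matrices are projectors, $P_g=\hat P_g+\hat X_g+\hat X_g'+O(\delta^2)$.

Let $h\in\mathcal I_{g,A}$ have unit norm. For bounded $x\in\hat U_l$ with $l\ne g$, we have $h(x)=O(\delta^2)$. For bounded $x\in\hat U_g$,

$$0=h(P_gx)=h(x)+\nabla h(x)'\hat X_gx+O(\delta^2).$$

Integration against the estimated measures yields

$$W_gm_D(\hat\theta)=-W_g\hat J_g\hat X_g+O(\delta^2),\qquad W_gm_D(\theta_0)=0. \tag{6}$$

By (C2), $W_gJ_g$ is injective on $\mathcal X_g$. Step 1 therefore gives $|\hat X_g|\le C|W_g\hat J_g\hat X_g|$ with probability approaching one. It follows from (6) that $\delta\le C\|m(\hat\theta)-m(\theta_0)\|+C\delta^2$. Hence $\delta=O_p(n^{-1/2})$.

*Step 3: expansion.* The quadratic forms (2) are estimated with error $O_p(n^{-1/2})$. Thresholding at $n^{-1/4}$ thus gives $\hat W_g=W_g+o_p(1)$.

The maps $\hat J_g$ are bounded in probability, and $\hat J_g'W_g\hat J_g=(W_g\hat J_g)'W_g^+(W_g\hat J_g)$. So $\hat J_g'\hat W_g\hat J_g$ converges to $J_g'W_gJ_g$. Its rank is at most $r_g(T-r_g)$, which is the rank of the limit. The pseudoinverses therefore converge, and $\hat B_g=B_g+o_p(1)$.

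The residual $\hat m_D-m_D(\hat\theta)$ and the matrix $\hat X_g$ are both $O_p(n^{-1/2})$. By (6),

$$\hat W_g\big(\hat m_D-m_D(\hat\theta)\big)=W_g\big(\hat m_D-m_D(\theta_0)\big)+\hat W_g\hat J_g\hat X_g+o_p(n^{-1/2}).$$

Thus $\tilde X_g=\hat X_g+B_g\hat m_D+o_p(n^{-1/2})$. Since $\tilde P_g=\hat P_g+\tilde X_g+\tilde X_g'+O_p(n^{-1})$, subtracting the expansion of $P_g$ gives the stated representation. The terms $B_gH_D(Y_i)$ are i.i.d. with mean zero and finite variance. The central limit theorem and the law of large numbers give the Gaussian limit and the consistency of the covariance estimator.

*Step 4: nondegeneracy.* For $\Lambda_g\in\mathcal X_g$, we have $\sum_g\langle\Lambda_g,B_gH_D(Y_i)\rangle=h(Y_i)$ with $h:=\sum_gB_g'\Lambda_g$. The form $B_g'\Lambda_g$ lies in the range of $W_g$, so its gradient vanishes on the other subspaces. Hence $J_g'h=J_g'B_g'\Lambda_g=\Lambda_g$.

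If some $\Lambda_g\ne0$, then $h\ne0$. Since $Eh(Y_i)=0$, Proposition 1 shows that $h(Y_i)$ has positive variance.

*Step 5: local perturbations.* The expansion in Steps 1–3 uses the data only through $\|\hat m-m(\theta_0)\|=O_p(n^{-1/2})$. This remains true under the perturbation, which changes the moments by $O(n^{-1/2})$.

By Proposition 1 and Taylor's formula, $\sqrt n\,W_gE\hat m_D\to W_gJ_gX_g$. Also $B_gJ_gX_g=X_g$. Finally, $H_D(Y_i)$ converges in $L^2$ to its unperturbed value. The limit is therefore shifted by $X_g$, with the same covariance. ∎

## Proof of Proposition 5

We have $\sum_g(I-\tilde P_g)=\tilde K'\tilde K$ and $\ker K=\bigcap_gU_g$. Under $H_1(k)$, the $k$th smallest eigenvalue of $K'K$ is positive, which proves the last claim.

Under $H_0(k)$, put $E:=\tilde K-K=O_p(n^{-1/2})$. In the singular bases of $K$,

$$\tilde K=\begin{bmatrix}S+E_{11}&E_{12}\\E_{21}&E_{22}\end{bmatrix},$$

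where $S$ is invertible of order $T-k$ and $|E_{22}|=|MEV|$. Block elimination multiplies this matrix on both sides by matrices $I+O_p(n^{-1/2})$ and leaves $\operatorname{diag}(S+E_{11},\,E_{22}+O_p(n^{-1}))$. Hence $\xi(k)=n|MEV|^2+o_p(1)$. Since $Z_{n,g}'V=0$, Proposition 4 gives both stated limits.

It remains to count the weights. As $(Z_g)$ ranges over $\prod_g\mathcal X_g$, the $k$ columns of $ZV$ range freely over $\bigoplus_gU_g^\perp$. This space has dimension $\sum_g(T-r_g)$ and contains $\operatorname{col}(K)$, which has dimension $T-k$. The map $Z\mapsto MZV$ therefore has rank $q(k)$. Since $Z$ is nondegenerate, the covariance of $\operatorname{vec}(MZV)$ has exactly $q(k)$ positive eigenvalues. ∎
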